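# Distributed Minimal Dominating Set on Trees and Scale-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dominating set is minimal if none of its proper subsets is dominating. Every maximal independent set (MIS) is such a set, so the problem is a relaxation of MIS. We study its round complexity in the LOCAL model. We prove that deterministic algorithms need $\Omega(\min\{\Delta^{1/4},\log n/\log\log n\})$ rounds on $n$-vertex trees of maximum degree $\Delta$. Hence the deterministic complexity on trees, and on graphs of bounded arboricity, is $\Theta(\log n/\log\log n)$, the same as for MIS. On general graphs, we prove that randomized algorithms need $\Omega(\sqrt{\log n/\log\log n})$ rounds. Finally, consider inhomogeneous random graphs with power-law weights and any fixed exponent $\beta>2$. On these scale-free networks, $\Theta(\log\log n/\log\log\log n)$ rounds are necessary and sufficient for success with probability tending to one.

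## 1. Introduction

### 1.1. Scale-free networks

A network is scale-free if its degrees follow a power law with some exponent $\beta$. A standard model gives the vertices power-law weights and joins each pair independently, with probability roughly proportional to the product of the two weights [12, 15].

Heydari, Taheri and Kavousi [14] studied distributed MIS in this model. They state bounds of $O(\log n/\log\log n)$ and $O(\log^{2/3}n)$ rounds, and they propose the minimal dominating set problem as future work. For hyperbolic random graphs, Maus, Ruff, Simons and Skretas [22] recently placed the complexity of MIS between $\Omega(\log\log n/\log\log\log n)$ and $\tilde O(\log^{5/3}\log n)$. Their lower bound finds hard trees inside the random graph. To use that approach for minimal dominating sets, one first needs a lower bound on trees.

### 1.2. Distributed minimal dominating set

In this paper, MDS always means an *inclusion-minimal* dominating set, with no condition on its size.

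The MIS algorithms give the following upper bounds for MDS:

- $O(\log n)$ randomized rounds [1, 20], with the dependence on the degree improved to $O(\log\Delta)$ in [13];
- $O(\Delta+\log^*n)$ deterministic rounds [6];
- $O(\log n/\log\log n)$ deterministic rounds for bounded arboricity [5].

Kutten, Nanongkai, Pandurangan and Robinson [18] treat restricted, balanced and connected variants of MDS.

For MIS, strong lower bounds are known. Deterministic algorithms need $\Omega(\log n/\log\log n)$ rounds on general graphs [2], and Balliu, Brandt, Kuhn and Olivetti extended this to trees [3]. The randomized bound $\Omega(\sqrt{\log n/\log\log n})$ of Kuhn, Moscibroda and Wattenhofer [17] was recently raised to $\Omega(\log n/\log\log n)$ by Khoury and Schild [16].

These bounds do not imply bounds for MDS, where adjacent vertices may both be selected. Neither do the bounds for approximating a *minimum* dominating set [17], since an MDS can be very large. We know of no earlier lower bound for MDS beyond the $\Omega(\log^*n)$ bound for breaking symmetry on cycles [19].

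### 1.3. Contributions

- We prove that deterministic MDS algorithms need $\Omega(\min\{\Delta^{1/4},\log n/\log\log n\})$ rounds on trees. As a function of $n$ this is tight, and it implies the bound of [3] for MIS (Corollary 3.9).
- We prove that randomized MDS algorithms with success probability at least $1/2$ need $\Omega(\min\{\log\Delta/\log\log\Delta,\sqrt{\log n/\log\log n}\})$ rounds on line graphs (Theorem 4.4).
- We prove that the complexity of MDS on inhomogeneous random graphs with a fixed exponent $\beta>2$ is $\Theta(\log\log n/\log\log\log n)$. The upper bound is deterministic, and the lower bound allows randomization (Theorem 5.2).

The first result is the main one. Its framework comes from round elimination [8] and from Marks's determinacy method [21], as adapted to LOCAL in [9] using the identifier graphs of [10]. The new ingredients are the horizons and decoys of Section 3, and an adversary that maintains many views at once on an expander.

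The second result combines a reduction with the cluster graphs of [17], in the version of Balliu, Ghaffari, Kuhn and Olivetti [4]. The third combines the first with ideas from [11, 22] and with shattering [7].

### 1.4. Structure of the paper

Section 2 fixes the model and two tools. Sections 3, 4 and 5 prove the three results in order. Section 6 lists what remains open.

## 2. Preliminaries

We use the LOCAL model. A $T$-round algorithm maps the subgraph induced by the radius-$T$ ball of a vertex, labelled with identifiers and any random bits, to the output of that vertex. This agrees with message passing up to one round. The vertices know $n$ and the parameters of the graph class. The upper bounds allow $O(\log n)$-bit identifiers, and the lower bounds hold with identifiers in $[n]=\{1,\dots,n\}$. An event holds almost surely (a.s.) if its probability tends to $1$.

**Definition 2.1.** (Minimal dominating set) Let $N[u]$ be the closed neighbourhood of $u$. A set $D$ is dominating if it meets every $N[u]$. A *private neighbour* of $v\in D$ is a vertex $u$, possibly $v$ itself, with $N[u]\cap D=\{v\}$. A dominating set is an MDS exactly when each of its members has a private neighbour.

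**Definition 2.2.** (Scale-free network) Fix $\beta>2$ and $c_1,c_2>0$. Give $v\in[n]$ the weight $w_v=(n/v)^{1/(\beta-1)}$. The graph $G_{sf}(\beta)$ has independent edges, with any probabilities satisfying
$$c_1\min\{1,w_uw_v/n\}\le p_{uv}\le c_2w_uw_v/n .$$
Identifiers are assigned before the edges are drawn.

Changing the weights by constant factors only changes $c_1$ and $c_2$.

**Theorem 2.3** (Barenboim and Elkin [5]). *Suppose that a graph has arboricity $O(1)$ and that its components have at most $\ell$ vertices, where $\ell$ is known. Then an MIS can be computed deterministically in $O(\log\ell/\log\log\ell+\log^*n)$ rounds.*

Their algorithm gives this form as follows. Repeatedly remove all vertices of degree at most $q=\Theta(\log^{1/3}\ell)$. Each step shrinks every component by a factor $\Omega(q)$, and the order of removal orients the edges with out-degree at most $q$. Linial's method [19] then gives $O(q^2)$ colours in $O(\log^*n)$ rounds, and the colour classes are processed in turn.

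**Lemma 2.4.** *Take the union of $d$ independent uniform perfect matchings on $N$ vertices.*

1. *Suppose that $0<\varepsilon\le1$, that $\varepsilon N$ is a multiple of $4$, and that $d\ge400\varepsilon^{-1}\ln(e/\varepsilon)$. With probability at least $1-e^{-\varepsilon N}$, any two sets of $\varepsilon N$ vertices, not necessarily disjoint, are joined by at least $d\varepsilon^2N/32$ edges.*
2. *For $g\le N/4$, the expected number of cycles of length at most $g$, including double edges, is at most $(2d)^{g+1}$.*

*Proof.* Put $a=\varepsilon N$, and take disjoint subsets $A,B$ of size $a/2$ of the two sets. In each matching, successively reveal the partners of $a/4$ vertices of $A$ that are still unmatched. Each partner lies in $B$ with conditional probability at least $\varepsilon/4$.

By the Chernoff bound, there are fewer than $d\varepsilon a/32$ successes with probability at most $e^{-d\varepsilon a/128}\le(e/\varepsilon)^{-3a}$. There are at most $(e/\varepsilon)^{2a}$ pairs of sets, which proves (1).

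For (2), there are at most $(Nd)^j$ potential cycles of length $j$. Each is present with probability at most $(2/N)^j$. ∎

## 3. Computing an MDS deterministically on trees takes $\Theta(\frac{\log n}{\log\log n})$ rounds

We construct an adversary that fixes the identifiers around many vertices, one layer at a time. Its goal is to leave one of these vertices undominated.

The difficulty is that a vertex $u$ may be forced into the dominating set by a neighbour $v$ that has no other way to be dominated. To keep $u$ out, the adversary must offer $v$ a second possible dominator, without ever letting that dominator be selected. The time until which this offer is needed will be called the *horizon* of $u$. We show that a vertex of horizon $s$ can itself remain selectable until time $s$ and then drop out. It can therefore act as the second dominator, and we call it a *decoy*.

Fix $T\ge1$ and put
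$$R=T+1,\qquad k=2R+2,\qquad M=2(R+4)^3,\qquad \Delta=\Delta_T=800kM .$$

**Lemma 3.1.** *There are an integer $a$, a set $V_0$ with $(M-1)a\le|V_0|\le R^{O(R)}$, a simple graph $H$ on $V_0$ with edge colours in $[\Delta]$, and a spanning subgraph $H_0$ of $H$, with the following properties.*

- **(H1)** *The girth of $H$ exceeds $2R+2$, and every vertex meets every colour.*
- **(H2)** *Any two sets of at least $a/\Delta$ vertices are joined in $H$ by an edge of each colour.*
- **(H3)** *$H_0$ is properly edge-coloured, and all but at most $a$ of its vertices have degree $\Delta$.*
- **(H4)** *Let $P$ be a set of $a$ vertices, each of which forbids at most $k$ colours. With fewer than $a$ exceptions, every vertex $v$ has more than $k$ neighbours $u\in P$ in $H_0$ such that $u$ does not forbid the colour of $uv$.*

*Proof.* Put
$$\varepsilon=\frac1{2\Delta^2M},\qquad d=\lceil400\varepsilon^{-1}\ln(e/\varepsilon)\rceil,\qquad a'=4(2\Delta d)^{2R+3},\qquad a=2\Delta^2a' .$$
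On $Ma$ vertices, draw $d$ random perfect matchings for each colour. Let $H_0$ consist of the first matching of each colour.

Note that $\Delta\ge400M\ln(eM)$. By Lemma 2.4 and Markov's inequality, some outcome has these three properties:

- Any two sets of size $a'$ are joined in every colour.
- Any two sets of size $a$ are joined by at least $\Delta a/(32M)=25ka$ edges of $H_0$.
- There are at most $a'$ cycles of length at most $2R+2$.

Delete a vertex from each short cycle. Then repeatedly delete a vertex that has lost all its edges of some colour, and charge it to that colour.

The vertices charged to colour $i$ have no edge of colour $i$ to the surviving vertices. At the first moment when a colour had been charged $a'$ times, more than $a'$ vertices would survive, contrary to the first property. Hence at most $(\Delta+1)a'\le a/\Delta$ vertices are deleted in total. This gives (H1)–(H3) and the bounds on $|V_0|$.

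If (H4) had $a$ exceptions, at most $ka+ka$ edges of $H_0$ would join them to $P$. This contradicts the second property. ∎

Take the infinite $\Delta$-regular tree with a proper edge colouring by $[\Delta]$. We call the colours at a vertex its *ports*. A *$t$-view* is a colour-preserving homomorphism from the radius-$t$ ball of the root to $H$. Let $V_t$ be the set of $t$-views.

A view maps paths to non-backtracking walks. By (H1), it is therefore injective for $t\le R+1$. We use $V_0$ as the set of identifiers.

Two $t$-views $x,y$ are *$i$-neighbours*, written $x\sim_iy$, if they can occur together at the ends of an edge of colour $i$. By (H1), every view has a neighbour at every port.

Different branches of a tree are labelled independently. So a $(t+1)$-view is the same thing as a tuple
$$(x;y_1,\dots,y_\Delta),\qquad x\in V_t,\quad y_i\sim_ix .$$
We call it an *extension* of $x$, with entry $y_i$ at port $i$. If $x\sim_iy$, then any extension of $x$ with entry $y$ at port $i$ is an $i$-neighbour of any extension of $y$ with entry $x$ at port $i$.

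Now fix a deterministic $T$-round algorithm. Until the end of the proof of Theorem 3.8, assume that it is correct at the root of every $(R+1)$-view. That is, the root is dominated, and it has a private neighbour if it is selected.

An $R$-view determines the outputs of its root and of the neighbours of the root. Call such a view:

- *selected* if its root is selected;
- *$i$-covered* if its root, or a neighbour of the root at a port other than $i$, is selected;
- *$i$-quiet* if it is $i$-covered and not selected.

Domination and minimality give the following two facts.

- **(D)** Every $R$-view is $i$-covered for all but at most one $i$.
- **(M)** There is no $(R+1)$-view $(x;y_1,\dots,y_\Delta)$ in which $x$ is selected, some $y_j$ is selected, and every $y_i$ is $i$-covered.

Let $x\sim_iy$ be $t$-views and let $W\subseteq V_{t+1}$. We say that $y$ *answers $x$ in $W$* if some extension of $y$ with entry $x$ at port $i$ lies in $W$. We use the following consequence throughout:

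> If $y$ answers $x$ in $W$, then every extension of $x$ with entry $y$ at port $i$ has an $i$-neighbour in $W$.

**Definition 3.2.** (Winning sets) Let $i$ be a port and $0\le s\le R$. Let $S_R(i)$ be the set of selected views and $C_R(i)$ the set of $i$-covered views. Let $Q^s_R(i)=L^s_R(i)$ be the set of $i$-quiet views.

For $t=R-1,\dots,0$, define subsets of $V_t$ as follows. Here a $t$-view $x$ is *$s$-legal at port $i$* if $t\ge s$ or $x\in C_t(i)$.

- $y\in S_t(i)$ if $y$ answers every $i$-neighbour in $S_{t+1}(i)$.
- $y\in C_t(i)$ if $y$ answers every $i$-neighbour in $C_{t+1}(i)$.
- $y\in Q^s_t(i)$ if $y$ answers every $s$-legal $i$-neighbour in $Q^s_{t+1}(i)$.
- $y\in L^s_t(i)$ if $y$ answers every $s$-legal $i$-neighbour in $L^s_{t+1}(i)$ and, in the case $t<s$, also $y\in S_t(i)$.

The views in $L^s_t(i)$ are the decoys. Downward induction gives
$$S_t(i)\subseteq C_t(i),\qquad L^s_t(i)\subseteq Q^s_t(i)\subseteq Q^{s'}_t(i)\quad(s\le s'),$$
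and $L^s_t(i)=Q^s_t(i)$ for $t\ge s$.

**Definition 3.3.** (Forcing and horizon) A set $J$ of ports *$s$-forces* an $R$-view if that view is selected. For $t<R$, it $s$-forces $x\in V_t$ if there are $s$-legal neighbours $y_j\sim_jx$, $j\in J$, such that $J$ $s$-forces every extension of $x$ with these entries.

The *horizon* $h(x)$ is the least $s\in\{0,\dots,R\}$ such that no set of at most $2s+2$ ports $s$-forces $x$. If there is no such $s$, put $h(x)=\infty$.

**Lemma 3.4.** *Let $x\in V_t$ with $t\le R$.*

1. *If $J$ $s$-forces $x$, then $x\in S_t(i)$ for every $i\notin J$.*
2. *If $x$ has a $j$-neighbour in $S_t(j)$, then $x\in C_t(i)$ for every $i\ne j$.*
3. *We have $x\in C_t(i)$ for all but at most one $i$.*

*Proof.* For $t=R$, the statements follow from the definitions and (D). We use downward induction.

For (1), answer a given $i$-neighbour with an extension that has the forcing entries on $J$.

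For (2), answer a given $i$-neighbour with an extension whose entry at $j$ lies in $S_t(j)$. That extension has a $j$-neighbour in $S_{t+1}(j)$.

For (3), suppose that $x\notin C_t(i)\cup C_t(i')$ with $i\ne i'$. Take an unanswered neighbour at each of these two ports. An extension with these entries lies outside $C_{t+1}(i)\cup C_{t+1}(i')$, a contradiction. ∎

The next lemma produces the decoys.

**Lemma 3.5.** *Let $x\in V_t$ have horizon $s\le R$.*

1. *We have $x\in Q^s_t(i)$ for all but at most one $i$.*
2. *If $t<s$, then $x\in L^s_t(i)$ for all but at most $2s+1$ ports $i$.*

*Proof.* (1) We show that $\{i,i'\}$ $s$-forces every $z\in V_r$ outside $Q^s_r(i)\cup Q^s_r(i')$, where $i\ne i'$. For $r=R$, the view $z$ is $i$-covered or $i'$-covered by (D). As it is quiet for neither port, it is selected. For $r<R$, choose unanswered $s$-legal neighbours at both ports and apply downward induction. Since no two ports $s$-force $x$, statement (1) follows.

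(2) Here $s\ge1$. By minimality of $s$, some set $J$ with $|J|\le2s$ $(s-1)$-forces $x$. If $t=s-1$, then $L^s_t(i)=Q^s_t(i)\cap S_t(i)$, and the statement follows from (1) and Lemma 3.4(1). So let $t\le s-2$, and fix distinct $i,i'\notin J$.

*Claim.* Let $r\le s-1$. Suppose that $J$ $(s-1)$-forces $z\in V_r$ and that $z\notin L^s_r(i)\cup L^s_r(i')$. If $r=s-1$, suppose also that $z$ has a $j$-neighbour in $C_r(j)$ for each $j\in J$. Then $J\cup\{i,i'\}$ $s$-forces $z$.

We prove the claim by downward induction. By Lemma 3.4(1), $z\in S_r(i)\cap S_r(i')$. So $z$ has $s$-legal neighbours at $i$ and $i'$ that it does not answer in $L^s_{r+1}(i)$ and $L^s_{r+1}(i')$, respectively. Choose these as entries.

If $r=s-1$, choose entries in $C_r(j)$ on $J$. Every resulting extension lies outside $Q^s_s(i)\cup Q^s_s(i')$, so $\{i,i'\}$ $s$-forces it by the proof of (1). The larger set $J\cup\{i,i'\}$ does so too, because all entries are legal from time $s$ on.

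If $r\le s-2$, choose the forcing entries on $J$. They lie in $C_r(j)$, so they are $s$-legal. Every resulting extension satisfies all the hypotheses of the claim at time $r+1$. This proves the claim.

Since $|J\cup\{i,i'\}|\le2s+2$, this set does not $s$-force $x$. Hence $x\in L^s_t(i)$ for all but at most one $i\notin J$. ∎

Minimality is used only in the following lemma.

**Lemma 3.6.** *Suppose that $x\in V_t$ has a neighbour in $C_t(i)\cup Q^R_t(i)$ at every port $i$, and a neighbour in $S_t(j)$ at more than $k$ ports $j$. Then $h(x)\le R$.*

*Proof.* Otherwise some $J$ with $|J|\le k$ $R$-forces $x$. Choose $j\notin J$ at which $x$ has a neighbour in $S_t(j)$. Starting from $x$, we construct for $r=t,\dots,R$ a view $z\in V_r$ such that:

- $J$ $R$-forces $z$;
- $z$ has a $j$-neighbour in $S_r(j)$;
- $z$ has a neighbour in $C_r(i)\cup Q^R_r(i)$ at every port $i$.

Let $r<R$. Extend $z$ by the forcing entries at the ports $i\in J$, which lie in $C_r(i)$. Use the neighbour in $S_r(j)$ at port $j$, and the given neighbours elsewhere. By Lemma 3.4(1), $z\in S_r(i)\subseteq C_r(i)$ for $i\notin J$, so $z$ is legal at these ports. Thus every entry answers $z$ in its own winning set, and the three properties persist.

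At time $R$, they contradict (M). ∎

Let $A\subseteq V_0$. A family $(x_v)_{v\in A}$ of $t$-views is *consistent* if $x_u\sim_ix_v$ for every edge $uv$ of colour $i$ in $H_0[A]$. A port of $v$ is *inner* if it is the colour of such an edge at $v$, and *outer* otherwise.

**Lemma 3.7.** *In a consistent family, fewer than $2a$ vertices $v$ have both $h(x_v)=\infty$ and a neighbour of $x_v$ in $Q^R_t(i)$ at every outer port $i$.*

*Proof.* Suppose that a set $U$ of $2a$ vertices has both properties, and take $P\subseteq U$ of size $a$. By Lemma 3.4(1), each $u\in P$ has $x_u\in S_t(i)$ for all but at most $k$ ports.

By (H4), there is $Z\subseteq A$ with $|Z|<a$ such that, for every $v\in A\setminus Z$, the view $x_v$ has neighbours in $S_t(j)$ at more than $k$ ports $j$. By Lemma 3.4(2), these views $x_v$ lie in $C_t(i)$ for every $i$.

By Lemma 3.4(3), each $z\in Z$ has at most one port $i$ with $x_z\notin C_t(i)$. Discard $Z$ and the $H_0$-neighbours at these ports. Fewer than $2a$ vertices are discarded, so some $v\in U$ remains. Its view has a neighbour in $C_t(i)$ at every inner port $i$. Lemma 3.6 now gives $h(x_v)\le R$, a contradiction. ∎

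We can now prove the main theorem. Let $F_T$ be the ball of radius $T+2$ in the $\Delta_T$-regular tree, and put $N_T=|V_0|$. Thus $\Delta_T=O(T^4)$ and $|F_T|\le N_T\le(T+1)^{O(T)}$.

**Theorem 3.8.** *For every deterministic $T$-round algorithm and every set of $N_T$ identifiers, there is an injective labelling of $F_T$ on which the root is undominated, or is selected and has no private neighbour. The same error occurs in every graph in which this labelled tree is the ball of radius $T+2$ around the root.*

*Proof.* Identify the identifiers with $V_0$, and suppose that no $(R+1)$-view gives such a labelling. Then the preceding lemmas apply.

A *stage* at time $t$ consists of a consistent family $(x_v)_{v\in A}$ of $t$-views, a set $B\subseteq A$, a partial map $\pi:A\to V_0$, and an integer $s\in[0,R]$. For every $v\in A\setminus B$ we require:

- **(a)** At every port $i$, the view $x_v$ has a neighbour in $Q^s_t(i)$, unless $i$ is an inner port leading to a vertex $u$ with $\pi(u)=v$.
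- **(b)** If $t<s$, then $x_v$ has neighbours in $L^s_t(j)$ at two outer ports $j$.

At time $0$, we replace (b) by the requirement that at least $a$ of the views have horizon exactly $s$.

*The first stage.* Take $A=V_0$ and $x_v=v$. By (H3) and Lemma 3.7, fewer than $3a$ vertices have infinite horizon. Hence some finite horizon is taken by at least $a$ vertices. Let $s$ be the largest such value.

At most $(R+3)a$ vertices have horizon above $s$, so at least $2a$ have horizon at most $s$. By Lemma 3.5(1), $|Q^s_0(i)|+|Q^s_0(i')|\ge2a$ for all $i\ne i'$. So there is a port $i_0$ such that $|Q^s_0(i)|\ge a$ for every $i\ne i_0$.

By (H2), for each $i\ne i_0$, fewer than $a/\Delta$ vertices lack an $i$-neighbour in $Q^s_0(i)$. Put all these vertices in $B$, together with those of $H_0$-degree below $\Delta$. Then $|B|\le2a$. Let $\pi(u)$ be the $H_0$-neighbour of $u$ at port $i_0$. Property (a) holds.

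*Pruning a stage.* If some horizon in $[s,R]$ is taken by at least $a$ of the views, let $s'$ be the largest such value. In this case, let $P\subseteq A$ consist of $a$ vertices whose views have horizon $s'$. Otherwise put $s'=s$ and $P=\emptyset$. At time $0$ the first case applies.

Let $E\subseteq A$ consist of:

- the vertices of $B\cup P$;
- the vertices $v$ with $h(x_v)>s'$;
- if $P\ne\emptyset$ and $t<s'$, the vertices that do not have two ports $j$ leading to vertices $u\in P$ with $x_u\in L^{s'}_t(j)$.

By Lemma 3.7 and the choice of $s'$, the second group has at most $(R+2)a$ vertices outside $B$. By Lemma 3.5(2) and (H4), the third has fewer than $a$. Put $A'=A\setminus E$ and $B'=A'\cap\pi(E)$. Then
$$|B'|\le|E|\le|B|+(R+4)a. \tag{1}$$

With inner and outer ports now taken relative to $A'$, every $v\in A'\setminus B'$ satisfies:

- **(a′)** At every outer port $i$, the view $x_v$ has a neighbour in $Q^{s'}_t(i)$.
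- **(b′)** If $t<s'$, then $x_v$ has neighbours in $L^{s'}_t(j)$ at two outer ports $j$.

Indeed, (a′) follows from (a) and $v\notin\pi(E)$. Property (b′) follows from the definition of $E$ if $P\ne\emptyset$, and from (b) otherwise.

*Advancing from $t<R$.* Extend each $x_v$, $v\in A'$. At an inner port leading to $u$, use the entry $x_u$. This makes the new family consistent. If $v\notin B'$, use the entries given by (b′) at its two ports when $t<s'$, and those given by (a′) at all other outer ports. If $v\in B'$, choose the outer entries arbitrarily.

Every $u\in A'$ has $h(x_u)\le s'$. By Lemma 3.5(1), there is at most one port $i$ with $x_u\notin Q^{s'}_t(i)$. Let $\pi'(u)$ be the $H_0$-neighbour at this port, if it exists.

Let $v\in A'\setminus B'$. The view $x_v$ is $s'$-legal at every port. For $t\ge s'$ this holds by definition. For $t<s'$ it follows from Lemma 3.4(2), applied to the two decoys in (b′). Therefore each entry in $Q^{s'}_t(i)$ answers $x_v$ in $Q^{s'}_{t+1}(i)$, and each entry in $L^{s'}_t(j)$ answers it in $L^{s'}_{t+1}(j)$. The extended family, with $B'$, $\pi'$ and $s'$, is a stage at time $t+1$.

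*The last stage.* Prune the stage at time $R$. By (1), the set $E$ at time $t$ has at most $(t+2)(R+4)a$ vertices. The number of vertices outside the final set $A'\setminus B'$ is thus at most
$$(R+2)^2(R+4)a<(M-1)a\le|V_0| .$$

So there is a vertex $v\in A'\setminus B'$. An $R$-view of finite horizon is not selected. Hence the root of $x_v$ is not selected, and neither are its neighbours at inner ports. By (a′), its neighbours at outer ports are not selected either. The root of $x_v$ is undominated, a contradiction.

The last sentence of the theorem holds because the error depends only on outputs within distance $2$ of the root. ∎

**Corollary 3.9.** *A deterministic MDS algorithm for $n$-vertex trees of maximum degree at most $\Delta$ needs $\Omega(\min\{\Delta^{1/4},\log n/\log\log n\})$ rounds. The deterministic complexity of MDS on trees, and on graphs of arboricity at most any fixed constant, is $\Theta(\log n/\log\log n)$.*

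*Proof.* Take the largest $T$ with $\Delta_T\le\Delta$ and $N_T\le n$. Apply Theorem 3.8, and attach a path carrying the unused identifiers to a leaf of $F_T$. The upper bound is Theorem 2.3 with $\ell=n$. ∎

## 4. Computing an MDS with randomization takes $\Omega\big(\sqrt{\frac{\log n}{\log\log n}}\big)$ rounds

We first describe what an MDS of a line graph says about the underlying graph.

**Lemma 4.1.** *Let $D$ be an MDS of the line graph of a simple graph $X$, and let $I$ be the set of vertices that lie on no edge of $D$. Then $I$ is independent, and some matching of $X$ covers every vertex outside $N[I]$.*

*Proof.* An edge inside $I$ would be undominated, so $I$ is independent.

For each $y\notin N[I]$, choose an edge $e_y=yz\in D$ and a private neighbour $f$ of $e_y$. If $f\ne e_y$, the end of $f$ outside $e_y$ lies in $I$, so $f$ meets $e_y$ in $z$. Thus $z\in f$ in all cases, and $z$ lies on no other edge of $D$. Hence any two of the chosen edges are equal or disjoint. ∎

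So we need a graph whose matchings are small and whose locally computable independent sets dominate few vertices. The cluster graphs of [17], with the edges inside clusters added in [4], have both properties. We give the construction and the proofs in the form needed here.

Put $r=T+2$, $b=(Cr)^4$ and $m=b^{10r^2}$, where $C$ is a large even constant.

A *type* is a word over $\{0,\dots,r\}$, generated as follows. The empty word $\emptyset$ is a type, with *birth* $\tau(\emptyset)=-1$. For a nonempty type $c$, let $\psi(c)$ be its last letter plus one. If $\tau(c)<r$, then $c$ has a child $ci$ for every letter $i\ne\psi(c)$, with
$$\tau(ci)=\max\{i,\tau(c)+1\}.$$
No letter is excluded for the empty word. Types have length at most $r+1$, and $\psi(c)\le\tau(c)+1$.

Give each type $c$ a cluster $U_c$ of $m(2/b)^{|c|}$ vertices. Add two kinds of edges:

- For $c\ne\emptyset$, place $b^{\psi(c)}$ random perfect matchings on $U_c$.
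- For each child $ci$, split $U_c$ into $b/2$ equal blocks, and join each block to $U_{ci}$ by $2b^i$ random bijections.

A vertex of $U_c$ then has $2b^i$ edges to $U_{ci}$. A vertex of $U_{ci}$ has $b^{i+1}$ edges to $U_c$ and $b^{i+1}$ edges inside its own cluster. Call a vertex *good* if its radius-$r$ ball in this multigraph is a tree.

**Lemma 4.2.** *All good vertices of $U_\emptyset\cup U_{(0)}$ have isomorphic rooted balls of radius $r$.*

*Proof.* For $0\le\theta\le r$, let $\sigma_\theta(c)$ be the word left after deleting the longest prefix of $c$ with birth at most $\theta$. We claim that, for $\theta\ge1$, the word $\sigma_{\theta-1}(c)$ determines the multiset of values of $\sigma_\theta$ on the neighbours of a vertex of type $c$.

Suppose that $\sigma_{\theta-1}(c)$ is empty, so that $\tau(c)<\theta$. For each letter $i$ there is a group of $2b^i$ neighbours. They have type $ci$, except when $i=\psi(c)\le\theta$, where they have the type of $c$ or of its parent. Their value of $\sigma_\theta$ is empty if $i\le\theta$, and is the one-letter word $(i)$ otherwise. This does not depend on $c$.

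Now suppose that $c=c_0i_1\cdots i_j$ and $\sigma_{\theta-1}(c)=i_1\cdots i_j$, with $j\ge1$. Then $\tau(c_0)<\theta$ and $\tau(c_0i_1)=\max\{i_1,\theta\}$. So the suffix determines $\psi(c)$, the births of all prefixes longer than $c_0$, and the children of $c$ with their births. The claim follows.

Give all vertices the same colour of depth $0$. Let the colour of depth $\rho+1$ be the multiset of the neighbours' colours of depth $\rho$. By the claim and induction, $\sigma_{r-\rho}$ determines the colour of depth $\rho$. Since $\sigma_0$ is empty for both $\emptyset$ and $(0)$, these types have the same colour of depth $r$.

This colour determines the tree of non-backtracking walks of length at most $r$: at each step, discard one copy of the parent's colour. For a good vertex, that tree is its ball. ∎

**Lemma 4.3.** *There is an outcome of the construction in which at least three quarters of each of $U_\emptyset$ and $U_{(0)}$ are good, and every independent set has at most $b^{1/2-\psi(c)}|U_c|$ vertices in each $U_c$, $c\ne\emptyset$.*

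*Proof.* The degrees are at most $d=b^{r+2}$, and every cluster has at least $d^{2r+6}$ vertices. Reveal one at a time the at most $d^{r+2}$ edges that meet a given ball of radius $r$. Each ends at a vertex already seen with probability at most $4d^{r+2}/d^{2r+6}$. So a given vertex fails to be good with probability at most $1/16$. By Markov's inequality, the first assertion fails with probability at most $1/2$.

For the second, apply Lemma 2.4(1) inside $U_c$ with $\varepsilon=b^{1/2-\psi(c)}$. Its hypothesis holds because $\sqrt b\ge400(r+2)\ln b$. There are at most $(r+2)^{r+1}$ types, and each fails with probability at most $e^{-d}$. ∎

**Theorem 4.4.** *A randomized algorithm that computes an MDS with probability at least $1/2$ on every $n$-vertex line graph of maximum degree at most $\Delta$ needs*
$$\Omega\Big(\min\Big\{\frac{\log\Delta}{\log\log\Delta},\sqrt{\frac{\log n}{\log\log n}}\Big\}\Big)$$
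*rounds.*

*Proof.* Let $X$ be the graph of Lemma 4.3 with parallel edges merged. Its line graph has $2^{O(r^2\log r)}$ vertices and maximum degree $2^{O(r\log r)}$. Pad it with isolated vertices, and assign the identifiers uniformly at random. It suffices to show that a $T$-round algorithm succeeds on this input with probability $p<1/2$.

At most $m\sum_{j\ge1}(2(r+1)/b)^j\le4(r+1)m/b$ vertices of $X$ lie outside $U_\emptyset$. Since $U_\emptyset$ is independent, a matching covers at most that many vertices of $U_\emptyset$.

By Lemma 4.3, an independent subset of $U_{(i)}$ has at most $\sqrt b\,|U_{(i)}|=2m/\sqrt b$ neighbours in $U_\emptyset$. There are $r+1$ such clusters. Hence, whenever the algorithm succeeds, the set $I$ of Lemma 4.1 contains at least $m/2$ vertices of $U_\emptyset$. At least $m/4$ of them are good.

Let $I^*$ be the set of vertices that lie on no selected edge, while each of their neighbours does. This set is always independent, and it equals $I$ on success. Membership of a vertex in $I^*$ depends only on its ball of radius $r$, with the identifiers and random bits on the edges.

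By Lemma 4.2, all good vertices of $U_\emptyset\cup U_{(0)}$ therefore belong to $I^*$ with the same probability $q$. Counting in $U_{(0)}$ gives $\frac34q\le b^{-1/2}$. Counting in $U_\emptyset$ gives $pm/4\le qm$. Thus $p\le6/\sqrt b<1/2$. ∎

## 5. Computing an MDS on scale-free networks takes $\Theta(\frac{\log\log n}{\log\log\log n})$ rounds

In this section, constants may depend on $\beta,c_1,c_2$. Since $\beta>2$, we have $\sum_vw_v=O(n)$ and $w_1=o(n)$. Write $w(S)=\sum_{v\in S}w_v$.

Call $z$ *light* if $z>n/2$, so that $1\le w_z\le2$. For a light vertex $z$, all large $n$, and a constant $c_0>0$,
$$c_1w_v/n\le p_{zv}=o(1),\qquad \prod_{v\ne z}(1-p_{zv})\ge c_0 . \tag{2}$$

**Lemma 5.1.** *Let $K$ be a sufficiently large constant. Let $W$ be the set of vertices of $G=G_{sf}(\beta)$ that have degree greater than $K$ and no neighbour of degree $1$. Then a.s. $G[W]$ has arboricity at most $3$, and its components have fewer than $\ell=\lceil\ln n\rceil$ vertices.*

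*Proof.* A light vertex is isolated with probability at least $c_0$. For two light vertices, these events are independent up to a factor $1+O(1/n)$. By Chebyshev's inequality, the event $\mathcal E$ that at least $c_0n/4$ light vertices are isolated holds a.s.

Fix a set $S$ of $j\le\ell$ vertices and a set $\Phi$ of at most $2j$ pairs inside $S$. Condition on these pairs being edges. We bound the probability of $\mathcal E\cap\{S\subseteq W\}$ in two ways.

First reveal $G-S$. For $\mathcal E$ to hold, this graph must have at least $c_0n/8$ isolated light vertices. By (2), each of them independently has exactly one neighbour in $S$ with probability at least $c_0c_1w(S)/n$. If $S\subseteq W$, none does. This gives the bound $e^{-4\delta w(S)}$ for a constant $\delta>0$.

Second, $S\subseteq W$ requires at least $(K/2-2)j$ edges outside $\Phi$ to meet $S$. Their number is a sum of independent indicators with mean $O(w(S))$. For a small constant $\lambda>0$, the exponential moment gives the bound $\exp(2\delta w(S)-\lambda(K/2-2)j)$.

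The geometric mean of the two bounds is $\eta^je^{-\delta w(S)}$, where $\eta=e^{-\lambda(K/4-1)}$.

Now take a graph on $[j]$ with $f\le2j$ edges and degrees $d_1,\dots,d_j$. The expected number of its embeddings in $G[W]$, counted on the event $\mathcal E$, is at most
$$\Big(\frac{c_2}{n}\Big)^f\prod_{i=1}^j\Big(\eta\sum_vw_v^{d_i}e^{-\delta w_v}\Big)\le\eta^jn^{j-f}\Big(\frac{c_2}{\delta^2}\Big)^f\prod_{i=1}^jd_i!\,. \tag{3}$$
Here we used $w^de^{-\delta w}\le d!/\delta^d$.

A given degree sequence belongs to $(\ell-2)!/\prod_i(d_i-1)!$ trees on $[\ell]$. There are at most $4^\ell$ such sequences, and each has $\prod_id_i\le2^\ell$. Sum (3) over these trees and divide by $\ell!$. On $\mathcal E$, the expected number of $\ell$-vertex trees in $G[W]$ is at most $n\cdot O(\eta)^\ell$. This is $o(1)$ for large $K$, which bounds the components.

For $f=2j$ there are at most $j^{4j}$ graphs on $[j]$, and $\prod_id_i!\le j^{4j}$. Their total contribution is at most $\sum_{j\le\ell}O(j^8/n)^j=o(1)$. So a.s. every subgraph of a component has average degree below $4$. Its degeneracy, and hence its arboricity, is at most $3$. ∎

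**Algorithm 1.** MDS on $G_{sf}(\beta)$.

1. Select every vertex of degree $1$, keeping only the end with the smaller identifier in each isolated edge. Delete the selected vertices and their neighbours.
2. Use Theorem 2.3 with $\ell=\lceil\ln n\rceil$ to select an MIS of the remaining vertices of original degree greater than $K$. Delete the selected vertices and their neighbours.
3. Select an MIS of the remaining graph, which has maximum degree at most $K$, in $O(\log^*n)$ rounds [19].

**Theorem 5.2.** *Fix $\beta>2$.*

1. *Algorithm 1 a.s. computes an MDS of $G_{sf}(\beta)$ in $O(\log\log n/\log\log\log n)$ rounds.*
2. *There is a constant $c>0$ such that every randomized algorithm with at most $c\log\log n/\log\log\log n$ rounds a.s. fails to compute an MDS of $G_{sf}(\beta)$. This holds even if the vertices know their weights and share randomness, and an error occurs in the component of the heaviest vertex.*

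*Proof.* (1) Step 2 runs on a subgraph of $G[W]$, so Lemma 5.1 gives the running time. The output is an MIS, and hence an MDS.

(2) Let $T=\lfloor c\log\log n/\log\log\log n\rfloor$. For small $c$, we have $j:=|F_T|\le N_T\le\sqrt{\log n}$. Fix all random bits. The algorithm is now deterministic, and the input of each vertex is a function of its identifier.

Call a set of $j$ light vertices *bad* if it carries a labelled copy of $F_T$ with an error at the root. Fix one such copy, and one leaf of it, for each bad set. By Theorem 3.8, every set of $N_T$ light vertices contains a bad set. If $n'\ge n/2$ is the number of light vertices, the number of bad sets is at least
$$\binom{n'}{j}\Big/\binom{N_T}{j}\ge\Big(\frac{n}{2N_T}\Big)^j .$$

Say that a bad set *occurs* if the edges of $G_{sf}(\beta)$ that meet it are exactly the edges of its copy, together with the edge from its chosen leaf to vertex $1$. In that case the algorithm errs at the root of the copy.

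By (2), a bad set occurs with probability at least $(c_0c_1/n)^jw_1$. So the number $Y$ of bad sets that occur satisfies
$$\mathbb EY\ge w_1\Big(\frac{c_0c_1}{2N_T}\Big)^j=n^{1/(\beta-1)-o(1)} .$$

Two distinct intersecting bad sets cannot both occur, since each would be a component after vertex $1$ is deleted. For disjoint bad sets, the two events share only the $j^2$ non-edges between them. They are therefore independent up to a factor $1+O(j^2/n)$.

Chebyshev's inequality gives $\Pr[Y=0]\le1/\mathbb EY+O(j^2/n)=o(1)$. This bound is uniform over the fixed random bits, which completes the proof. ∎

## 6. Conclusion and future works

For deterministic algorithms on trees, relaxing MIS to MDS saves no more than a constant factor in the number of rounds, as a function of $n$. The same lower bound determines the complexity of MDS on inhomogeneous random graphs for every fixed $\beta>2$. In that range, this settles the problem proposed in [14].

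Three gaps remain:

- The deterministic dependence on the degree lies between $\Delta^{1/4}$ and $\Delta$.
- Theorem 4.4 does not reach the randomized $\Omega(\log n/\log\log n)$ bound for MIS [16], so MDS may still be easier than MIS on general graphs.
- Theorem 4.4 uses line graphs, and we do not know whether it extends to trees.

## References

1. N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.
2. A. Balliu, S. Brandt, J. Hirvonen, D. Olivetti, M. Rabie, J. Suomela. Lower bounds for maximal matchings and maximal independent sets. *J. ACM* 68, 2021.
3. A. Balliu, S. Brandt, F. Kuhn, D. Olivetti. Distributed Δ-coloring plays hide-and-seek. STOC 2022. arXiv:2110.00643.
4. A. Balliu, M. Ghaffari, F. Kuhn, D. Olivetti. Node and edge averaged complexities of local graph problems. PODC 2022. arXiv:2208.08213.
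5. L. Barenboim, M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. *Distributed Computing* 22, 2010.
6. L. Barenboim, M. Elkin, F. Kuhn. Distributed (Δ+1)-coloring in linear (in Δ) time. *SIAM J. Comput.* 43, 2014.
7. L. Barenboim, M. Elkin, S. Pettie, J. Schneider. The locality of distributed symmetry breaking. *J. ACM* 63, 2016.
8. S. Brandt. An automatic speedup theorem for distributed problems. PODC 2019.
9. S. Brandt, Y.-J. Chang, J. Grebík, C. Grunau, V. Rozhoň, Z. Vidnyánszky. Local problems on trees from the perspectives of distributed algorithms, finitary factors, and descriptive combinatorics. ITCS 2022.
10. S. Brandt, C. Grunau, V. Rozhoň. The randomized local computation complexity of the Lovász local lemma. PODC 2021.
11. Y.-J. Chang, T. Kopelowitz, S. Pettie. An exponential separation between randomized and deterministic complexity in the LOCAL model. *SIAM J. Comput.* 48, 2019.
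12. F. Chung, L. Lu. Connected components in random graphs with given expected degree sequences. *Ann. Comb.* 6, 2002.
13. M. Ghaffari. An improved distributed algorithm for maximal independent set. SODA 2016.
14. H. Heydari, S. M. Taheri, K. Kavousi. Distributed maximal independent set on scale-free networks. arXiv:1804.02513, 2018.
15. R. van der Hofstad. *Random Graphs and Complex Networks*, Vol. 1. Cambridge University Press, 2016.
16. S. Khoury, A. Schild. No truly sublogarithmic-round algorithm for distributed MIS in the LOCAL model. arXiv:2610.18215, 2026.
17. F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM* 63, 2016.
18. S. Kutten, D. Nanongkai, G. Pandurangan, P. Robinson. Distributed symmetry breaking in hypergraphs. DISC 2014. arXiv:1405.1649.
19. N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.* 21, 1992.
20. M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.* 15, 1986.
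21. A. Marks. A determinacy approach to Borel combinatorics. *J. Amer. Math. Soc.* 29, 2016.
22. Y. Maus, J. Ruff, S. Simons, G. Skretas. Distributed symmetry breaking on hyperbolic random graphs. arXiv:2607.09170, 2026.
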